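# RelaxBank: The Price of Misspecification in Sparsely Measured Workflow Banks

Claude

*Autonomous unpublished manuscript*

## Abstract

A bank of $B$ out of $K$ workflows is selected and routed from $m$ entries of a utility table. The table lies within $b$, entrywise, of a $d$-dimensional linear model. SparseBank charges $O(b\sqrt d)$ regret for this misspecification at every budget. We determine how far measurement can reduce that charge. For noiseless reads, $m\ge4d$ and $2\le B\le K$, minimax routed regret over all query populations and features is $O(b(1+\Phi))$, where

$$\Phi=\min\Big\{\sqrt d,\ \sqrt{dK/m},\ K\sqrt{dB}/m+\sqrt{dB/m}\Big\}.$$

A lower bound matches within a factor $O(\sqrt{\log K})$, and within a constant when $\Phi$ is at least a fixed power of $K$. Outcome-independent acquisition cannot attain the third term and can be worse by a factor of order $\sqrt K$. For known $b$ and Gaussian noise of known variance $\sigma^2$, we also determine the execution budget, up to logarithms, for target regrets of order $\varepsilon\in[b,b\sqrt d]$. It contains an interaction term $dB\sigma^2b^2/\varepsilon^4$.

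## 1 Introduction

A workflow bank keeps a few procedures and sends each query to one of them (Yuan et al., 2026). SparseBank (Anonymous, 2027) builds a bank by sampling query–workflow pairs from a $G$-optimal design and completing the table by ordinary least squares (OLS). When the linear model is exact, its regret is optimal up to logarithms.

Its real-task experiments, however, use frozen tables that fit the features poorly. A frozen table has no fresh noise, so all error is misspecification. For approximation error $b$, Proposition 15 of that paper gives regret of order $b\sqrt d$. This bound does not improve with a larger budget or a smaller bank.

We show how the factor multiplying $b$ depends on both (Table 1).

**Table 1: The factor multiplying $b$ on a frozen table, for $m\ge4d$ and $2\le B\le K/2$.** Additive constants are omitted. Each entry is sharp within $O(\sqrt{\log K})$, and within a constant when it is at least a fixed power of $K$.

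| Budget | Routing, outcome-independent reads | Routing, adaptive reads | Bank selection, adaptive reads |
|---|---|---|---|
| $m\le K$ | $\sqrt d$ | $\sqrt d$ | $\sqrt d$ |
| $K\le m\le KB$ | $\sqrt{dK/m}$ | $\sqrt{dK/m}$ | $\sqrt{dK/m}$ |
| $KB\le m\le K^2$ | $\sqrt{dK/m}$ | $K\sqrt{dB}/m$ | $K\sqrt{dB}/m$ |
| $m\ge K^2$ | $\sqrt{dK/m}$ | $\sqrt{dB/m}$ | $K\sqrt{dB}/m$ |

A small bank improves the worst-case routing rate only if acquisition reacts to outcomes. Beyond $K^2$ reads, selecting the bank has a faster rate than routing within it. The upper bounds come from a procedure, RelaxBank, that does not need to know $b$ on a frozen table. With fresh noise, we show that the costs of noise and misspecification do not simply add.

## 2 Related Work

**Misspecified linear models.** Du et al. (2020) hide a good action among nearly orthogonal features. For one query, Lattimore et al. (2020) obtain regret $O(b\sqrt d)$ from $O(d\log\log d)$ reads. They also show that regret much below $b\sqrt{d/\log K}$ can require reading about half of the actions. These results essentially give the first row of Table 1, and their construction is the building block of our lower bounds. Foster and Rakhlin (2020) obtain a factor $\sqrt K$ in contextual bandits. Maran and Szepesvári (2026) sharpen misspecification guarantees for kernel models.

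**Avoiding amplification.** The closest upper bound is due to Amortila et al. (2024), who filter out small disagreements during regression. For a finite class $\mathcal F$ bounded by one and density ratio $K$, they obtain squared error $O(b^2+K\log|\mathcal F|/m)$, also for unknown $b$. Amplification is therefore known to vanish as $m\to\infty$. Their finite-sample term scales with the range of the utilities and does not involve a bank size. Our frozen-table bounds scale with $b$, exploit $B$, and come with matching lower bounds. Stouras et al. (2026) study the bank objective with bounded scores and no linear model.

**Borrowed tools.** The initial design is a volumetric spanner, with the exchange proof of Bhaskara et al. (2023). The update is the relaxation method of Agmon (1954), analyzed as in Crammer et al. (2006), who also learn a tolerance through an extra coordinate. The allocation rule resembles variance-driven sampling (Antos et al., 2010). We also use doubly robust correction (Dudík et al., 2011), the median of means (Nemirovsky and Yudin, 1983), interval selection in the style of Lepskii (1991), and the polynomial vectors of DeVore (2007).

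## 3 Problem Formulation

There are $N$ queries and $K\ge2$ workflows. A *population* specifies $N$, query weights $w_i\ge0$ summing to one, cost penalties $\alpha c_k$, and features $z_e\in\mathbb R^d$ for the edges $e=(i,k)$. All of these are known. Let $Z$ have rows $z_e^\top$. The unknown table $\mu$ is *admissible* if

$$\|\mu-Z\theta^\star\|_\infty\le b\quad\text{for some }\theta^\star\in\mathbb R^d.$$

Reading edge $e$ returns $\mu_e$ plus independent $\mathcal N(0,\sigma^2)$ noise. The case $\sigma=0$ is a *frozen table*. There the budget $m$ can equally be counted in unique edges.

Put $u_{ik}=\mu_{ik}-\alpha c_k$. A bank is a set $S\subseteq[K]$ with $1\le|S|\le B$, and its value is $F(S)=\sum_iw_i\max_{k\in S}u_{ik}$. A procedure returns a bank $\widehat S$ and a route $\widehat r:[N]\to\widehat S$. Its regrets are

$$\mathrm{Reg}_{\rm bank}=\max_SF(S)-F(\widehat S)\ \le\ \mathrm{Reg}_{\rm route}=\max_SF(S)-\sum_iw_iu_{i,\widehat r(i)}.$$

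For $\sigma=0$ and $b=1$, define

$$\mathcal A_{\rm route}=\sup_{\text{populations}}\ \inf_{\text{procedures}}\ \sup_{\text{admissible }\mu}\ \mathbb E\,\mathrm{Reg}_{\rm route},$$

where procedures are randomized and make at most $m$ adaptive reads. Define $\mathcal A_{\rm bank}$ in the same way with bank regret. Define $\mathcal A_{\rm fixed}$ with routed regret, allowing only *outcome-independent* procedures. These draw all their edges before seeing any value, but may use any estimator. For general $b$, each minimax regret is multiplied by $b$.

The corresponding rates are

$$\Phi_{\rm fixed}=\min\Big\{\sqrt d,\sqrt{\tfrac{dK}m}\Big\},\qquad \Phi_{\rm bank}=\min\Big\{\Phi_{\rm fixed},\tfrac{K\sqrt{dB}}m\Big\},$$

$$\Phi_{\rm route}=\min\Big\{\Phi_{\rm fixed},\tfrac{K\sqrt{dB}}m+\sqrt{\tfrac{dB}m}\Big\}.$$

Logarithms are natural, and $c,C$ denote positive absolute constants.

## 4 RelaxBank

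This section treats frozen tables. We assume that the features span $\mathbb R^d$. Otherwise we work in their span, which only improves the bounds. If all features vanish, we complete the table by zero.

### 4.1 Spanner and initial fit

Choose $2d$ edges, allowing repeats, whose feature matrix $X$ maximizes $\det X^\top X$. Change coordinates so that $X^\top X=I$. Read these edges and let $\theta_0$ be their OLS fit. Set $n=\lfloor m/(6K)\rfloor$. If $n=0$, use the completed table $Z\theta_0$.

### 4.2 Relaxation steps

Maintain a parameter $\theta$ and a tolerance $\beta$, starting from $(\theta_0,0)$. A *step on workflow $k$* first saves the current $\theta$ as a snapshot for $k$. It then draws a query $i\sim w$, reads $e=(i,k)$, and computes

$$h=\big(|\mu_e-z_e^\top\theta|-\beta\big)_+.$$

The *score* of the step is $h^2$. The update is

$$\theta\leftarrow\theta+\frac h2\operatorname{sgn}(\mu_e-z_e^\top\theta)\,z_e,\qquad\beta\leftarrow\beta+\frac h{2d}.$$

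All workflows share the same running pair $(\theta,\beta)$.

### 4.3 Allocation and completion

1. Take $n$ steps on every workflow.
2. Take $Kn$ further steps, each on a workflow whose current average score is largest.
3. For each $k$, choose $T_k\ge n$ to minimize the average score of its first $T_k$ steps.
4. Let $\widehat\mu_{ik}$ be a median of $z_{ik}^\top\theta$ over the first $T_k$ snapshots for $k$.

The bank and route are those that are optimal for $\widehat\mu$. Omitting stage 2 gives the *outcome-independent variant*.

### 4.4 Correction for bank selection

When only the bank is needed and $n\ge3K$, draw $2K+1$ groups of $\lfloor n/(2K+1)\rfloor$ independent queries from $w$. Read all $K$ edges of each. Write $\widehat u$ and $\widehat F$ for the quantities computed from $\widehat\mu$, and put

$$\Delta_i(S)=\max_{k\in S}u_{ik}-\max_{k\in S}\widehat u_{ik}.$$

Return the bank that maximizes $\widehat F(S)$ plus the median of the group means of $\Delta_i(S)$.

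Every variant uses at most $2d+3Kn$ reads, which is at most $m$ when $m\ge4d$.

## 5 Theory

We state the frozen-table upper bounds, then the lower bounds, then the result with fresh noise. Appendix A contains the proofs.

**Theorem 1** (Frozen-table upper bounds). *Let $m\ge4d$ and $1\le B\le K$. Then*

$$\mathcal A_{\rm route}\le C(1+\Phi_{\rm route}),\qquad\mathcal A_{\rm bank}\le C(1+\Phi_{\rm bank}),\qquad\mathcal A_{\rm fixed}\le C(1+\Phi_{\rm fixed}).$$

*Each bound is attained by a variant of RelaxBank chosen from $(d,K,B,m)$, without knowledge of $b$.*

The scores of all steps total $O(db^2)$. Stage 2 therefore finds, for every workflow, a run of steps with average score $O(db^2/m)$. Errors that were observed then cost $b\sqrt{dB/m}$ over a bank. Errors too rare to appear in the first $n$ steps cost $bK\sqrt{dB}/m$.

For $x\ge0$, let

$$\Lambda(x)=\min\Big\{\sqrt{\log K},\ 1+\frac{\log K}{\log(2+x)}\Big\}.$$

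**Theorem 2** (Frozen-table lower bounds). *Let $d,m\ge1$. If $2\le B\le K$, then*

$$\mathcal A_{\rm route}\ge c\Big(1+\frac{\Phi_{\rm route}}{\Lambda(\Phi_{\rm route})}\Big),\qquad\mathcal A_{\rm fixed}\ge c\Big(1+\frac{\Phi_{\rm fixed}}{\Lambda(\Phi_{\rm fixed})}\Big).$$

*If $1\le B\le K/2$, then $1+\mathcal A_{\rm bank}\ge c\,\Phi_{\rm bank}/\Lambda(\Phi_{\rm bank})$. The hard populations have uniform weights and zero costs.*

If $\Phi\ge K^t$ with $t>0$, then $\Lambda(\Phi)\le1+1/t$. The two theorems then agree within a factor that depends only on $t$. Section 6.3 shows that $\Lambda$ cannot be deleted in general.

**Theorem 3** (Fresh executions). *Let $d\ge2$, $2\le B\le K$ and $0<b\le\varepsilon\le b\sqrt d$. Put $s=\sigma^2/\varepsilon^2$, $Q=db^2/\varepsilon^2$ and*

$$\Gamma=(1+s)d+(1+s)BQ+K\min\{Q,\sqrt{BQ}\}+Ks\min\{Q,B\}.\tag{1}$$

*(a) For every population and $0<\delta<1$, a procedure given $b$ and $\sigma$ uses at most $C\,\Gamma\log^4(8NKd/\delta)$ reads. On every admissible table, it has $\mathrm{Reg}_{\rm route}\le C\varepsilon$ with probability at least $1-\delta$.*

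*(b) If $m\le c\,\Gamma$, there is a population with $N\le d$ on which every procedure has, for some admissible table, $\mathrm{Reg}_{\rm route}\ge c\varepsilon/\sqrt{\log K}$ with probability at least $1/15$.*

The term $sd$ is SparseBank's rate for an exact model. The term $sBQ=dB\sigma^2b^2/\varepsilon^4$ requires both sources of error.

**Noise and misspecification do not add.** Take $m\ge dK$, $\sigma^2d/m=b^2$ and a large $B\le d^2$. Either source of error alone then costs $O(b)$, up to logarithms. Part (b) with $\varepsilon=b(cB)^{1/4}$ shows that together they force regret of order $bB^{1/4}/\sqrt{\log K}$.

## 6 Examples

All three examples use frozen tables.

### 6.1 $G$-optimal OLS stays at $b\sqrt d$

Take $K=B=2$, $N=2d$, uniform weights and zero costs. Workflow 2 has zero features and zero utility. For $i\le d$, let $z_{i1}$ be the $i$th basis vector and $\mu_{i1}=b/2$. For $i>d$, let $z_{i1}=\mathbf 1/(2\sqrt d)$ and $\mu_{i1}=-b\sqrt d/4$. The table is admissible with $\theta^\star=-(b/2)\mathbf 1$.

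By Kiefer and Wolfowitz (1960), a design is $G$-optimal exactly when its maximum leverage is $d$, or equivalently when it maximizes the log determinant of its covariance. The uniform design on the basis vectors qualifies. By strict concavity, every optimal design has covariance $I/d$. This matrix has trace one, so only the basis vectors can carry weight.

Minimum-norm OLS on any nonempty sample of these edges predicts positive utility for workflow 1 on every query $i>d$. Routed regret is therefore at least $b\sqrt d/8$ at every budget, with or without deduplication. Theorem 1 gives $O(b)$ from $4d$ reads.

### 6.2 Adaptive reads can gain $\sqrt K$

Take $B=2$, $d=K^2$ and $m=4d$. Then $\Phi_{\rm route}\le2$ and $\Phi_{\rm fixed}=\sqrt K/2$. Theorems 1 and 2 give

$$\mathcal A_{\rm route}=\Theta(1),\qquad\mathcal A_{\rm fixed}=\Theta(\sqrt K).$$

No choice of estimator or of outcome-independent sampling weights closes this gap.

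### 6.3 The factor $\Lambda$ is needed

Give the feature span the norm whose unit ball is $\operatorname{conv}\{\pm z_e\}$. Choose a maximal set $\mathcal C$ of edges whose features are more than $1/2$ apart. Comparing volumes gives $|\mathcal C|\le5^d$. Maximality gives, for every $\theta$,

$$\|Z\theta\|_\infty\le\max_{e\in\mathcal C}|z_e^\top\theta|+\tfrac12\|Z\theta\|_\infty.$$

The fit minimizing the largest residual on $\mathcal C$ is within $2b$ of $Z\theta^\star$ there. It is therefore within $5b$ of $\mu$ everywhere and has regret at most $10b$. At $K=m=5^d$, however, all three rates equal $\sqrt d$, which has order $\sqrt{\log K}$.

## 7 Limitations

The results are worst-case over populations, and the hard features do not have the tensor structure used in SparseBank's experiments. When a rate is $K^{o(1)}$, a gap of up to $\sqrt{\log K}$ remains. We do not resolve regret below order $b$, or bank regret for $B>K/2$. The logarithms in Theorem 3 are not optimized.

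We count reads and assume exact bank optimization. The bounds are informative only when $b$ is small relative to the utility range, so they do not certify the APPS or CodeContests studies.

## 8 Conclusion

SparseBank's $b\sqrt d$ term is tight for $G$-optimal OLS, even with two workflows. Other procedures can reduce it to the rates in Table 1 and, apart from the factor $\Lambda$ and an additive $O(b)$, no further. Reaching the best routing rate for a small bank requires reads that depend on earlier outcomes.

## A Complete Proofs and Technical Details

### A.1 Decision transfer and the initial fit

For a completed table $\widehat\mu$, define

$$\mathrm{Err}=\max_{1\le|S|\le B}\ \sum_iw_i\max_{k\in S}|\widehat\mu_{ik}-\mu_{ik}|.$$

The true and completed values of any feasible bank and route differ by at most $\mathrm{Err}$. Decisions that are optimal for $\widehat\mu$ therefore satisfy

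$$\mathrm{Reg}_{\rm route}\le2\,\mathrm{Err}.\tag{2}$$

This is SparseBank's transfer argument with a weaker norm.

**Lemma 4** (Initial fit). *In the coordinates of Section 4.1, $\|z_e\|\le1$ for every edge, and $\|\theta_0-\theta^\star\|^2\le2db^2$.*

*Proof.* Replacing a row $x$ of $X$ by a feature $z$ multiplies the determinant by

$$(1-\|x\|^2)(1+\|z\|^2)+(x^\top z)^2,$$

which is at most one by maximality. Summing over the $2d$ rows and using $X^\top X=I$ gives $d(1+\|z\|^2)+\|z\|^2\le2d$. Hence $\|z\|\le1$.

Next, $\theta_0-\theta^\star=X^\top v$, where $v$ lists $2d$ residuals of size at most $b$. The operator norm of $X$ is one. □

### A.2 Relaxation and allocation

Let $(\theta_t,\beta_t)$ be the state just before step $t\ge1$. Let $E_t=(i_t,k_t)$ be its edge and $h_t^2$ its score. Put $H=6db^2$.

**Lemma 5** (Total score). *On every run, $\sum_th_t^2\le H$ and $\beta_t\le3b$.*

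*Proof.* The potential $\|\theta-\theta^\star\|^2+d(\beta-b)^2$ starts at no more than $3db^2$. Consider a step with $h>0$, and let $\zeta=\operatorname{sgn}(\mu_e-z_e^\top\theta)$. Admissibility gives

$$\zeta z_e^\top(\theta^\star-\theta)+b-\beta\ge|\mu_e-z_e^\top\theta|-\beta=h.$$

The potential thus changes by at most

$$-h^2+\frac{h^2\|z_e\|^2}4+\frac{h^2}{4d}\le-\frac{h^2}2.$$

Summing proves the first claim. The potential never increases, so $\beta_t\le(1+\sqrt3)b$. □

**Lemma 6** (Allocation). *Run stages 1–3 of Section 4.3 with $n\ge1$, with $m'\ge1$ steps in stage 2, and with any nonnegative scores of total at most $H'$. For every $k$, the first $T_k$ steps on $k$ have average score at most $H'/m'$.*

*Proof.* Call this average $\lambda$. By the choice of $T_k$, workflow $k$ has average score at least $\lambda$ throughout stage 2. Every step of that stage therefore goes to a workflow whose average is at least $\lambda$.

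Suppose workflow $l$ receives $m_l\ge1$ of these steps. Just before the last one, it had $n+m_l-1\ge m_l$ steps, so its total score is at least $\lambda m_l$. Summing over $l$ gives $\lambda m'\le H'$. □

Define the excess errors

$$x_t(e)=(|\mu_e-z_e^\top\theta_t|-3b)_+,\qquad\widehat x_e=(|\mu_e-\widehat\mu_e|-3b)_+.$$

Lemma 5 gives $x_t(E_t)\le h_t$. Let $\mathcal T_k$ be the set of the first $T_k$ steps on $k$. At least half of the corresponding snapshots predict $\mu_{ik}$ no better than their median does. For every nondecreasing $\psi\ge0$, it follows that

$$\sum_iw_i\psi(\widehat x_{ik})\le\frac2{T_k}\sum_{t\in\mathcal T_k}g_t,\qquad g_t=\sum_iw_i\psi\big(x_t(i,k_t)\big).\tag{3}$$

Both $\theta_t$ and $k_t$ are determined before $i_t$ is drawn. Thus $g_t$ is the conditional mean of $\psi(x_t(E_t))$ given the earlier steps.

### A.3 Completion error over all banks

Assume $b>0$ and $n\ge1$. For $\tau>0$, let $\varphi(x)=\min\{x,\tau\}^2+2\tau(x-\tau)_+$ be the Huber function. For $x\ge0$,

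$$\varphi(x)\le\min\{x^2,2\tau x\},\qquad x\le\frac\tau2+\frac{\varphi(x)}{2\tau}.\tag{4}$$

Put

$$\gamma_1=\sqrt{\frac{BH}{Kn}},\qquad\gamma_2=\frac{\sqrt{BH}}n,\qquad W=\max_{|S|\le B}\sum_{k\in S}\sum_iw_i\varphi(\widehat x_{ik}).$$

**Lemma 7** (Huber bound). *With stage 2 included, $\mathbb EW\le2\gamma_1^2+8\tau\gamma_2$ for every fixed $\tau>0$.*

*Proof.* Take $\psi=\varphi$ in (3), and let $y_t=\varphi(x_t(E_t))$. For each $k$, define the martingale

$$M_k(t)=\sum_{t'\le t}\mathbf 1\{k_{t'}=k\}(g_{t'}-y_{t'}),\qquad M_k^*=\max_t|M_k(t)|.$$

By (4), $y_t\le2\tau h_t$. Doob's $L^2$ inequality and Lemma 5 give

$$\sum_k\mathbb E(M_k^*)^2\le4\,\mathbb E\sum_ty_t^2\le16\tau^2H.\tag{5}$$

Also $y_t\le h_t^2$, so Lemma 6 gives $\sum_{t\in\mathcal T_k}y_t\le T_kH/(Kn)$. By (3) and $T_k\ge n$,

$$\sum_iw_i\varphi(\widehat x_{ik})\le\frac{2H}{Kn}+\frac{2M_k^*}n.$$

This holds on every run, so $T_k$ need not be a stopping time. Cauchy–Schwarz gives

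$$W\le2\gamma_1^2+\frac{2\sqrt B}n\Big(\sum_k(M_k^*)^2\Big)^{1/2}.$$

Take expectations and apply Jensen's inequality and (5). □

### A.4 Proof of Theorem 1

If $b=0$, the initial fit is exact and is never changed. Assume $b>0$.

If $n=0$, then $m<6K$ and all three rates are at least $\sqrt d/6$. Lemma 4 gives $\mathrm{Err}\le(1+\sqrt{2d})b$, which suffices by (2). Otherwise $n\ge m/(12K)$, and so

$$\gamma_1\le Cb\sqrt{dB/m},\qquad\gamma_2\le CbK\sqrt{dB}/m.$$

**Outcome-independent reads.** Here $T_k=n$. Apply (3) with $\psi(x)=x^2$ and use Lemma 5 to get $\mathbb E\sum_{i,k}w_i\widehat x_{ik}^2\le2H/n$. Hence

$$\mathbb E\,\mathrm{Err}\le3b+\sqrt{2H/n}\le Cb(1+\Phi_{\rm fixed}),$$

where the last step uses $m\ge K$. This bounds all three minimax regrets. It remains to attain the second entries in the minima defining $\Phi_{\rm route}$ and $\Phi_{\rm bank}$.

**Adaptive routing.** By (4), $\mathrm{Err}\le3b+\tau/2+W/(2\tau)$. Lemma 7 with $\tau=\gamma_1$ gives

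$$\mathbb E\,\mathrm{Err}\le3b+\tfrac32\gamma_1+4\gamma_2.\tag{6}$$

Together with (2), this proves the routing bound.

**Bank selection.** We have $\gamma_1=\gamma_2\sqrt{n/K}$, so (6) suffices when $n<3K$. Otherwise use the correction of Section 4.4. Its group size $n'$ is at least $\max\{1,n/(6K)\}$.

Take $\tau=\gamma_1^2/\gamma_2$, so that $\mathbb EW\le10\gamma_1^2$. Condition on $\widehat\mu$ and fix a bank $S$. With $x_i=\max_{k\in S}\widehat x_{ik}$, we have

$$|\Delta_i(S)|\le3b+x_i,\qquad\sum_iw_i\varphi(x_i)\le W.$$

Clip $\Delta_i(S)$ at $\pm(3b+\tau)$. The clipped part is at most $3b+\min\{x_i,\tau\}$ in size, so its $L^2(w)$ norm is at most $3b+\sqrt W$. The remainder is at most $(x_i-\tau)_+$ in size, so its $L^1(w)$ norm is at most $W/(2\tau)$. Each group mean therefore estimates $F(S)-\widehat F(S)$ with expected absolute error at most

$$\rho=\frac{3b+\sqrt W}{\sqrt{n'}}+\frac W\tau.$$

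The median errs by more than $t\rho$ only if at least $K+1$ groups do. Apply Markov's inequality to each group, then a union bound over sets of groups and over banks. For $t\ge8$, the probability that the median errs this much for some bank is at most

$$2^K\,2^{2K+1}\,t^{-K-1}\le(8/t)^2.$$

Integrating, the largest error over banks has conditional mean at most $16\rho$. Consequently,

$$\mathbb E\,\mathrm{Reg}_{\rm bank}\le32\,\mathbb E\rho\le32\big(3b+\sqrt{60}\,\gamma_2+10\gamma_2\big).\qquad\square$$

### A.5 Hard families

A *needle* of height $a$ is a vector with one entry equal to $a$ and all others zero.

**Lemma 8** (Representing needles). *There is $c_0\in(0,0.4]$ with the following property. For integers $d_0\ge0$ and $L\le K\max\{1,d_0\}$, some $L\times d_0$ feature matrix approximates, within $b$ entrywise, every needle with*

$$|a|\le a_{\max}(d_0):=b\max\big\{1,\ c_0\sqrt{d_0}/\Lambda(d_0)\big\}.$$

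*Proof.* The zero parameter handles $|a|\le b$. Since $\Lambda\ge\sqrt{\log2}$, this covers $d_0<4$.

Let $d_0\ge4$. It suffices to find $Kd_0$ unit vectors $v_e$ whose pairwise inner products are at most $C\Lambda(d_0)/\sqrt{d_0}$ in size. The parameter $av_e$ then approximates the needle at $e$.

Choose a prime $p\in[\sqrt{d_0}/2,\sqrt{d_0}]$. Since $p\ge2$, we also have $p\ge d_0^{1/4}$. Put $q=\lceil\log(Kd_0)/\log p\rceil$. There are at least $Kd_0$ polynomials of degree at most $q$ over $\mathbb F_p$, and any two agree at no more than $q$ points. The normalized indicators of their graphs lie in $\mathbb R^{p^2}$ and have inner products at most

$$\frac qp\le\frac2{\sqrt{d_0}}\Big(5+\frac{4\log K}{\log d_0}\Big).$$

This gives the second entry of $\Lambda$. It also gives the first when $d_0>K$.

For $d_0\le K$, take independent normalized sign vectors. By Hoeffding's inequality and a union bound, with positive probability all inner products have size at most $2\sqrt{\log(Kd_0)/d_0}\le\sqrt{8(\log K)/d_0}$. □

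Fix a height $a>0$ and put $\omega=\max\{1,\sigma^2/a^2\}$.

**Lemma 9** (Changing one edge). *Suppose two tables differ only at $e$, and by $\pm a$. If a procedure reads $e$ an expected $t_e$ times under the first table, its output laws under the two tables are within total variation $\sqrt{t_e/\omega}$.*

*Proof.* Coupled runs agree until $e$ is read, so the distance is at most $\min\{1,t_e\}\le\sqrt{t_e}$. If $\sigma>0$, the chain rule gives transcript divergence $t_ea^2/(2\sigma^2)$. Pinsker's inequality then gives the bound $\sqrt{t_ea^2/(4\sigma^2)}$. □

Each family below has uniform weights, zero costs, and $J$ disjoint blocks of $L$ edges. Every block has its own $d_0=\lfloor d/J\rfloor$ feature coordinates and holds at most one needle. Edges outside the blocks have zero features and zero utility.

By Lemma 8, the tables are admissible if $a\le a_{\max}(d_0)$ and $L\le K\max\{1,d_0\}$. If $L\le d_0$, orthonormal features make them admissible for every $a$.

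- **Family I (finding the bank).** Let $J\le B\le K/2$ and $N=JR$. A block consists of all edges of $R$ queries, so $L=RK$. Independently, each block is empty with probability $1/2$. Otherwise it has a needle of height $a$ at a uniform position.
- **Family II (routing a known bank).** Let $2\le L\le B$, $N=J$ and $R=1$. A block consists of the first $L$ edges of one query. Needles are placed as in Family I.
- **Family III (one hidden workflow).** Let $B\ge2$, $N=J$, $L=K$ and $R=1$. A block consists of all edges of one query. One uniformly chosen workflow $k^\circ$ has independent uniform utilities $\pm a$. All other utilities are zero.

**Lemma 10** (Regret on the hard families). *Let $m\le JL\omega/32$. Averaged over the family, the following are at least $a/(8R)$: expected bank regret in Family I, expected routed regret in Family II, and expected routed regret of outcome-independent procedures in Family III.*

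*Proof.* **Families I and II.** Call an edge *covered* if its workflow is in $\widehat S$ (Family I), or if the route uses it (Family II). At most half of each block is covered. The optimal decision covers every needle. Regret thus equals $a/(JR)$ times the number of uncovered needles.

Let $t_j$ be the expected number of reads in block $j$, given that it is empty. Each block is empty with probability $1/2$, so $\sum_jt_j\le2m$.

Fix the contents of the other blocks. By Lemma 9, the probability that a needle at $e$ is uncovered is at least the probability that $e$ is uncovered when block $j$ is empty, minus $\sqrt{t_e/\omega}$. Average over $e$ and over the other blocks, using Jensen's inequality. A needle in block $j$ is then uncovered with probability at least $1/2-\sqrt{t_j/(L\omega)}$. The expected number of uncovered needles is therefore at least

$$\frac J2\Big(\frac12-\sqrt{\frac{2m}{JL\omega}}\Big)\ge\frac J8.$$

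**Family III.** Query $i$ contributes regret $a/J$ unless the route uses $k^\circ$ exactly when $\mu_{ik^\circ}>0$. The expected read counts $t_{ik}$ do not depend on the table.

Fix $k^\circ$ and the other signs. Using Lemma 9, compare both signs at $(i,k^\circ)$ with the value zero. Query $i$ is misrouted with probability at least $1/2-\sqrt{t_{ik^\circ}/\omega}$. The average over $i$ and $k^\circ$ is at least $1/2-\sqrt{m/(JK\omega)}\ge1/4$. □

### A.6 Proof of Theorem 2

Take $b=1$ and $\sigma=0$, so that $\omega=1$. Family II with $L=2$, $J=16m$ and $a=1$ gives $\mathcal A_{\rm fixed}\ge\mathcal A_{\rm route}\ge1/8$ when $B\ge2$.

Let $\Phi$ be the rate in question. Because $\Lambda\ge\sqrt{\log2}$, only the case $\Phi\ge2^{17}$ remains. We choose a family such that

$$m\le JL/32,\qquad\sqrt{d/J}\ge R\,\Phi/256.\tag{7}$$

**Outcome-independent routing.** Use Family III with $J=\lceil32m/K\rceil\le33\max\{1,m/K\}$. Then $\sqrt{d/J}\ge\Phi_{\rm fixed}/6$.

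**Bank selection.** Let $y=\lceil32m/K\rceil$. If $y\le B$, use Family I with $J=y$ and $R=1$. As above, $\sqrt{d/J}\ge\Phi_{\rm fixed}/6\ge\Phi_{\rm bank}/6$.

If $y>B$, use Family I with $J=B$ and $R=\lceil y/B\rceil$. Now $y\ge2$, so $y\le64m/K$ and $R\le128m/(KB)$. Hence

$$\frac{\sqrt{d/J}}R\ge\frac{K\sqrt{dB}}{128m}\ge\frac{\Phi_{\rm bank}}{128}.$$

**Adaptive routing.** Put $\Phi_0=\min\{\sqrt d,\sqrt{dB/m}\}$, so that $\Phi_{\rm route}\le\Phi_{\rm bank}+\Phi_0$. If $\Phi_0\ge\Phi_{\rm route}/2$, use Family II with $L=B$ and $J=\lceil32m/B\rceil$. Then $\sqrt{d/J}\ge\Phi_0/6$.

Otherwise $\Phi_{\rm bank}\ge\Phi_{\rm route}/2$. In this case $B\le K/2$, because $B>K/2$ would give $\Phi_{\rm route}\le\sqrt2\,\Phi_0$. The bank construction therefore applies, and routed regret is at least bank regret.

**Conclusion.** From (7) and $\Phi\ge2^{17}$,

$$d_0\ge\frac d{2J}\ge\frac{R^2\Phi^2}{2^{17}}\ge\max\{R,\Phi\}.$$

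Thus $L\le Kd_0$ and $\Lambda(d_0)\le\Lambda(\Phi)$. Lemma 10 with $a=a_{\max}(d_0)$ gives regret at least

$$\frac{c_0\sqrt{d_0}}{8R\,\Lambda(\Phi)}\ge\frac{c\,\Phi}{\Lambda(\Phi)}.\qquad\square$$

### A.7 Proof of Theorem 3(b)

Note that $1\le Q\le d$. Put $\varepsilon'=c_0\varepsilon/\sqrt{2\log K}\le\varepsilon$, and use height $a=R\varepsilon'$. If $JR^2\le Q$, then $R\le d_0$, $N\le d$ and

$$a_{\max}(d_0)\ge\varepsilon'\sqrt{Q/J}\ge a.$$

The family is then admissible. Moreover, $\omega\ge(1+s)/2$ whenever $R=1$.

For each term of (1), the following choice makes $JL\omega$ at least a constant multiple of that term.

- **First term.** Use Family II with $L=2$, $J=\lfloor d/2\rfloor$ and orthonormal features.
- **Second term.** Use Family II with $L=B$ and $J=\lfloor Q\rfloor$. If $B>K/2$, the last two terms total at most twice this one. We may therefore assume $B\le K/2$ below.
- **Fourth term, and third term when $Q\le B$.** Use Family I with $J=\min\{\lfloor Q\rfloor,B\}$ and $R=1$.
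- **Third term when $Q>B$.** Use Family I with $J=B$ and $R=\lfloor\sqrt{Q/B}\rfloor$.

If $m\le c\,\Gamma$, one of these families satisfies the hypothesis of Lemma 10. Its regret has mean at least $\varepsilon'/8$ and never exceeds $\varepsilon'$. It is therefore at least $\varepsilon'/16$ with probability at least $1/15$, and the same holds for some fixed table in the family. □

### A.8 Proof of Theorem 3(a)

The procedure looks for errors at each scale separately, because large errors need fewer repeats to detect. Put $\ell=\log(8NKd/\delta)$. Let $D$ be the least integer with $4^D\ge2Q$, so that $1\le D\le\min\{d,C\ell\}$. Define

$$a_j=2^j\varepsilon,\qquad Q_j=2Q/4^j,\qquad\nu_j=1+\lfloor2s\ell/4^j\rfloor.$$

For $0\le j<D$, we have $Q_j>1$.

**Averaging the noise.** Fit $\theta_0$ using an independent average of $\nu_0$ reads for each row of $X$. Let $\bar\xi$ be the vector of averaged noises, and put $\theta^\circ=\theta^\star+X^\top\bar\xi$. As in Lemma 4,

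$$\|\theta_0-\theta^\circ\|^2\le2db^2=2Q\varepsilon^2.$$

For $0\le j<D$, let $\mu^{(j)}$ be a table of independent averages of $\nu_j$ reads. We regard these tables as drawn in advance and pay only for entries that are used.

Each $z_e^\top X^\top\bar\xi$ has variance at most $\sigma^2/\nu_0$. Gaussian tails and $b\le\varepsilon$ show that, except with probability $2NK(D+1)e^{-\ell}$,

$$\|\mu-Z\theta^\circ\|_\infty\le2\varepsilon,\qquad\|\mu^{(j)}-\mu\|_\infty\le a_j\quad\text{for all }j<D.$$

Condition on noise for which these bounds hold.

**One scale.** For each $j<D$, start again from $\theta_0$ and run Section 4.3 on $\mu^{(j)}$ with a modified step. A step is a *mistake* if $|\mu^{(j)}_e-z_e^\top\theta|>4a_j$. Its score $y_t$ is the indicator of a mistake. Only a mistake causes an update, namely

$$\theta\leftarrow\theta+a_j\operatorname{sgn}(\mu^{(j)}_e-z_e^\top\theta)\,z_e.$$

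Use $n_j$ steps per workflow in stage 1 and $m_j$ steps in stage 2, where

$$n_j=\lceil2^jD\ell\min\{B,Q_j\}\rceil,\qquad m_j=\lceil2^jDBQ_j\rceil.$$

Since $\|\mu^{(j)}-Z\theta^\circ\|_\infty\le3a_j$, each mistake lowers $\|\theta-\theta^\circ\|^2$ by at least $a_j^2$. There are thus at most $Q_j$ mistakes.

Let $\widehat\mu^{(j)}$ be the resulting table of medians, and put

$$f_{jk}=\sum_iw_i\mathbf 1\{|\widehat\mu^{(j)}_{ik}-\mu_{ik}|>5a_j\}.$$

Let $g_t$ be the conditional probability of a mistake at step $t$. A snapshot that misses $\mu_e$ by more than $5a_j$ would make a mistake at $e$. The median argument behind (3) therefore gives $f_{jk}\le(2/T_k)\sum_{t\in\mathcal T_k}g_t$.

The conditional mean of $e^{g_t/2-y_t}$ is at most one. Apply Ville's inequality to the steps on each workflow, and once more to all steps. Except with probability $(K+1)e^{-\ell}$, every prefix of each of these sequences satisfies $\sum g_t\le2\sum y_t+2\ell$. With Lemma 6, this yields

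$$f_{jk}\le\frac{4Q_j}{m_j}+\frac{4\ell}{n_j},\qquad\sum_{k=1}^Kf_{jk}\le\frac{4(Q_j+\ell)}{n_j}\le\frac{8Q_j\ell}{n_j}.$$

Use the first bound if $B\le Q_j$ and the second otherwise. For every bank $S$,

$$\sum_{k\in S}f_{jk}\le\frac8{2^jD}.\tag{8}$$

**Combining scales.** Set $\widehat\mu^{(D)}=Z\theta_0$, whose error is at most $3a_D$ everywhere. For an edge $e$, let $I_j$ be the closed interval of radius $5a_j$ around $\widehat\mu^{(j)}_e$. Choose $\widehat\mu_e$ in $I_j\cap\dots\cap I_D$, for the least $j\ge0$ that makes this intersection nonempty.

If $\mu_e$ belongs to all of $I_j,\dots,I_D$ for some $j$, then $\widehat\mu_e\in I_j$ and the error is at most $10a_j$. Considering the largest index whose interval misses $\mu_e$, we obtain

$$|\widehat\mu_e-\mu_e|\le10\varepsilon+\sum_{j<D}20a_j\mathbf 1\{\mu_e\notin I_j\}.$$

By (8), $\mathrm{Err}\le170\varepsilon$. By (2), routed regret is at most $340\varepsilon$. The total failure probability is at most $8NKd\,e^{-\ell}=\delta$.

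**Budget.** The number of reads is at most $2d\nu_0+\sum_{j<D}(Kn_j+m_j)\nu_j$. For every $j\ge0$,

$$2^j\min\{B,Q_j\}\le2\min\{Q,\sqrt{BQ}\},\qquad2^{-j}\min\{B,Q_j\}\le2\min\{Q,B\},\qquad2^jQ_j\le2Q.$$

Since $\nu_j\le1+2s\ell/4^j$, the total is at most $CD^2\ell^2\,\Gamma\le C\ell^4\,\Gamma$. □
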